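# The precision of strategies in deterministic timed safety games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In timed Büchi–Landweber games one player, Timer, chooses all the delays. Timer may have a winning strategy but no finite controller, because winning may require ever finer timestamps. We ask how many binary digits the timestamps need in order to keep Timer safe for $n$ rounds.

We consider safety games given by deterministic timed automata and won by Timer. We prove that the number of digits is either bounded, or $\Theta(\log n)$, or $n^{\alpha+o(1)}$ for some real $\alpha\in(0,1]$. The case can be decided in exponential time, $\alpha$ can be approximated to any accuracy, and a single winning strategy attains the rate. Every rational $\alpha\in(0,1]$ occurs. The classification fails without determinism: a nondeterministic one-clock automaton yields the rate $\log\log n$.

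## 1 Introduction

Timed automata [2] model real-time systems by clocks that range over a dense domain. A device that executes such a model can only use timestamps with finitely many digits, and much work has asked whether some fixed sampling rate is good enough. One can decide whether some rate makes the language of an automaton nonempty [11], or preserves its untimed language [1]. The existence of a rate at which a timed plant can be controlled is undecidable [4]. These results do not say how fine the sampling must become when no fixed rate will do.

**Timed games and controllers.** We work with the timed Büchi–Landweber games of [5], in the form studied by Lasota, Lehaut, Parreaux and Piórkowski [12]. In every round Timer plays a letter and a rational delay, and Monitor answers with a letter. The latter paper defines a controller for Timer as a finite automaton that outputs letters and delays. It proves that the existence of a controller is undecidable for nondeterministic one-clock Büchi conditions. It also observes that Timer may win without having a controller [12, Theorem 12]. In one of its examples, Timer must play increasing timestamps that never exceed 1.

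In that example, about $\log n$ digits per timestamp suffice for $n$ rounds. Compare it with a bisection game, where Timer repeatedly marks a point inside an interval and Monitor chooses which side to keep. There Timer needs linearly many digits. Neither game admits a controller, but their costs are exponentially far apart.

We call the number of digits needed to survive $n$ rounds the *precision* of the game, and ask: *which growth rates can the precision have?* To our knowledge, this question has not been considered before.

**Contribution.** Our main results concern safety games that are given by deterministic timed automata, with any number of clocks, and that Timer wins.

- The precision is bounded, or $\Theta(\log n)$, or $n^{\alpha+o(1)}$ with $0<\alpha\le1$, and the case can be decided in exponential time (Theorem 2). In particular, if $n^{o(1)}$ digits suffice, then so do $O(\log n)$.
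- For every rational $\alpha\in(0,1]$, some game has precision $\Theta(n^\alpha)$ (Theorem 3). We do not know whether irrational exponents occur.

With nondeterministic one-clock conditions the classification fails, and the slowest unbounded rate is $\log\log n$ (Lemma 1 and Proposition 4).

The central step turns a timed game into a game with counters that can be incremented and copied. The counter values measure the number of digits, up to a factor $O(\log n)$. We then prove that such *copy games* obey a power law.

The closest quantitative results concern one-player size-change systems. There the longest run with values at most $B$ has length $\Theta(B^\gamma)$, where $\gamma$ is rational [7], and is an integer for deterministic systems [15]. Counters with copying are used for a qualitative sampling question in [1]. Our test for bounded precision (Lemma 6) adapts the capacity method for population games [3] and the chain method for one-sided register games [9], and we claim no novelty for it. Other borrowed ideas are credited where they are used.

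**Outline.** Section 2 defines precision, states the results and treats the nondeterministic example. Section 3 replaces clocks by ordered registers. Section 4 introduces copy games and proves their power law. Sections 5 and 6 prove the two main theorems, and Section 7 lists open problems.

## 2 Timed games and precision

Logarithms are in base 2, and $[N]=\{0,\dots,N-1\}$. Constants hidden in asymptotic notation depend on the game.

**Timed automata.** A *timed automaton* has finitely many clocks, locations and transitions. Some locations are initial and some are accepting. A transition carries a letter, a guard and a set of clocks to reset. A guard is a conjunction of comparisons of clocks with natural numbers, written in binary.

The clocks start at 0. To read a letter with delay $\tau\in\mathbb Q_{\ge0}$, the automaton adds $\tau$ to all clocks, takes a transition on that letter whose guard holds, and performs its resets. The automaton is *deterministic* if it has one initial location and exactly one transition is always applicable.

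**Safety games.** A *safety game* $\mathcal G$ is given by finite alphabets for Timer and Monitor and by a timed automaton $\mathcal A$ over their product. In each round Timer picks a letter and a rational delay, and then Monitor picks a letter. The *timestamp* of a round is the sum of the delays so far.

Timer *survives* $n$ rounds if no run of $\mathcal A$ reaches an accepting location within these rounds. Timer wins if it survives forever. In the terminology of [12], Monitor owns a reachability condition. The game is *deterministic* if $\mathcal A$ is. A *controller* is a strategy of Timer computed by a finite automaton that reads Monitor's letters and outputs letters and delays.

**Precision.** Let $N_{\mathcal G}(n)$ be the least $N$ such that Timer has a strategy surviving $n$ rounds whose timestamps are multiples of $1/N$. The *precision* of $\mathcal G$ is
$$\mathrm{prec}_{\mathcal G}(n)=\lceil\log N_{\mathcal G}(n)\rceil .$$
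It is finite if Timer has a winning strategy, since a strategy uses only finitely many delays in the first $n$ rounds.

We shall use a standard fact about games with $s<\infty$ positions. The sets of positions from which Timer can last $n$ more steps decrease with $n$, and they stabilise as soon as two consecutive ones agree. Hence:

> **(F)** If Timer can last $s$ steps, then it can last forever with a positional strategy.

**Lemma 1.** *Let Timer have a winning strategy in a safety game with $k$ clocks. The precision is bounded if and only if Timer has a winning controller. If the precision is unbounded, then it is $\Omega(\log n)$ when the game is deterministic, and at least $\log\log n-O(1)$ when $k=1$.*

*Proof.* The delays of a controller have a common denominator, so a winning controller gives bounded precision.

Now suppose that there is no winning controller. Let $K\ge1$ bound the constants of $\mathcal A$, and restrict Timer to multiples of $1/N$. We may cap delays at $K+1$ and identify all clock values above $K$. With $\ell$ locations, this leaves $c=\ell(KN+2)^k$ configurations.

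A position of the game is the set of currently reachable configurations. So there are at most $2^c$ positions, and at most $c$ in the deterministic case. A positional strategy is a controller. By (F), for $N=N_{\mathcal G}(n)$ we therefore have $n<2^c$, and $n<c$ in the deterministic case. This proves unboundedness and both lower bounds. ∎

**Summary of results.**

**Theorem 2.** *Let $\mathcal G$ be a deterministic safety game with $k$ clocks in which Timer has a winning strategy. Exactly one of the following holds:*

1. *$\mathrm{prec}_{\mathcal G}(n)=O(1)$;*
2. *$\mathrm{prec}_{\mathcal G}(n)=\Theta(\log n)$;*
3. *$\mathrm{prec}_{\mathcal G}(n)=n^{\alpha+o(1)}$ for a real number $\alpha$ with $\frac1{k+3}\le\alpha\le1$.*

*The case can be computed in exponential time. In case 3 there is an algorithm that approximates $\alpha$ to any given accuracy. In each case Timer has a winning strategy whose first $n$ timestamps are multiples of $2^{-f(n)}$, for a function $f$ of the stated growth.*

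**Theorem 3.** *For every rational $\alpha\in(0,1]$ there is a deterministic safety game, won by Timer, with precision $\Theta(n^\alpha)$.*

Table 1 shows how the cases will be told apart.

| Precision | Timer has a controller | Timer can bound the counters in the copy game of Section 5 |
|---|---|---|
| $O(1)$ | yes | yes |
| $\Theta(\log n)$ | no | yes |
| $n^{\alpha+o(1)}$ | no | no |

*Table 1. Deterministic safety games won by Timer.*

Determinism cannot be dropped from Theorem 2.

**Proposition 4.** *There is a nondeterministic one-clock safety game, won by Timer, with precision $\log\log n+O(1)$.*

*Proof.* Monitor has a single letter, and Timer has the letters $0$, $1$ and $\#$. The letters $\#$ cut the play into *blocks* of bits, which we read as binary numbers with the least significant bit first. Timer must obey four rules.

1. All delays are positive.
2. The time since the last $\#$, or since the start, is exactly 1 at each $\#$ and less than 1 at each bit.
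3. Every completed block contains a 0.
4. If a bit $a$ is played at time $t$, then the first letter with timestamp at least $t+1$ has timestamp exactly $t+1$. This letter is $a$ if some 0 precedes that occurrence of $a$ in its block, and $1-a$ otherwise.

A violation of each rule can be detected with one clock; for rule 4 the automaton guesses the bit. Let $\mathcal A$ be the disjoint union of the four automata, sharing the clock.

Timer wins by following rule 4 and ending each block with a fresh 0. Using multiples of $1/N$, Timer can instead start with $N-1$ zeros and count up to $2^{N-1}-2$. Hence $N_{\mathcal G}(n)\le\log n+O(1)$.

Timer cannot survive forever with multiples of $1/N$. There would be infinitely many blocks, with nondecreasing lengths smaller than $N$. Once the length is constant, each block has a larger value than the previous one, which is impossible. So there is no controller, and Lemma 1 gives the lower bound. ∎

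## 3 Order games

As in the region construction [2], only the order of fractional parts matters. We make this explicit using a version of the one-sided register games of [9].

An *order game* $\mathcal H$ has finitely many states, of which one is initial and some are *bad*. It also has finite alphabets for the two players, registers $r_1,\dots,r_d$, and a transition function. It is played over a linear order $D$ with least element 0, and the registers start at 0.

In each round Timer picks a letter and a value $y\in D$, and then Monitor picks a letter. The transition function reads the state, the two letters and the order type of $(r_1,\dots,r_d,y)$. It determines the next state, and for each register it determines which of $r_1,\dots,r_d,y$ is its new value. Timer must avoid the bad states.

Let $N_{\mathcal H}(n)$ be the least $N$ such that Timer can survive $n$ rounds over $[N]$, or equivalently over any $N$-element order. Put $\mathrm{prec}_{\mathcal H}(n)=\lceil\log N_{\mathcal H}(n)\rceil$.

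**Lemma 5.**

*(a) From a deterministic safety game $\mathcal G$ with $k$ clocks one can compute, in exponential time, an order game $\mathcal H$ with $k+1$ registers and the following property. Timer's strategies in $\mathcal G$ and in $\mathcal H$ over $\mathbb Q\cap[0,1)$ translate into each other. The translation preserves the rounds survived, and the values played in $\mathcal H$ are the fractional parts of the timestamps. In particular, $N_{\mathcal G}=N_{\mathcal H}$.*

*(b) For every order game $\mathcal H$ with $d$ registers there is a deterministic safety game $\mathcal G$ with $N_{\mathcal G}(n)\le N_{\mathcal H}(n)\le N_{\mathcal G}((d+2)n+1)$. If Timer wins $\mathcal H$ over $\mathbb Q\cap[0,1)$, then it wins $\mathcal G$.*

*Proof.* (a) Let $K$ bound the constants of the automaton. The registers hold the fractional parts of the last timestamp and of the last reset time of each clock. The state holds the location. For each clock it also holds the difference between the integer parts of the last timestamp and of the last reset time, capped at $K+1$.

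Timer's letter additionally announces the increase $j$ of the integer part of the timestamp, capped at $K+1$. The value $y$ is the new fractional part. These data determine all guards, and hence the transition. The next state is bad if the location is accepting, or if $j=0$ and $y$ is smaller than the previous fractional part.

(b) We use clocks $z,w,c_0,\dots,c_d$. The location stores a state of $\mathcal H$ and a pointer from each register to some clock $c_j$. The first round of $\mathcal G$ must take place at time 1, and it resets $z$.

Round $i$ of $\mathcal H$ is then simulated during the time interval $[i,i+1]$. When this phase starts, a register with value $v$ points to a clock last reset at time $i-1+v$. While $z<1$, Timer must play each of the following exactly once, in any order:

- for each clock $c_j$ that is pointed to, a letter $\mathit{tick}_j$, which requires $c_j=1$ and resets $c_j$;
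- a letter of $\mathcal H$, which resets the first clock $c_j$ that is not pointed to.

The timestamp $i+y$ of the latter letter defines $y$. Monitor's answer to it is Monitor's letter in $\mathcal H$, and the other answers are ignored. Timer then plays a closing letter, which requires $z=1$ and resets $z$.

The clock $w$ is reset in every round and detects zero delays. So at the closing letter the automaton knows the order type of $(r_1,\dots,r_d,y)$, and it performs the transition of $\mathcal H$ by redirecting the pointers. Bad states and deviations from the protocol lead to an accepting sink. A phase has at most $d+2$ rounds, and its fractional parts are 0, $y$ and the register values. The claims follow. ∎

**Gaps and symbolic plays.** We take $D\subseteq[0,1)$, identifying $[N]$ with the multiples of $1/N$ in this interval. The *points* are 0 and the register values. They cut $[0,1)$ into at most $d+1$ half-open intervals, called *gaps*. In a round, $y$ either equals a point or *splits* a gap into two pieces. When the registers are updated some points may disappear, and adjacent gaps then *merge*.

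A *symbolic position* is a state together with the order type of $(0,r_1,\dots,r_d)$. A *symbolic move* of Timer is a letter together with the point that $y$ equals or the gap that it splits. A symbolic position, a symbolic move and a letter of Monitor form a *symbolic round*. It determines the next symbolic position and the way in which gaps split and merge. Let $|\mathcal H|$ be the number of symbolic rounds.

**Lemma 6.** *One can decide in time $|\mathcal H|^{\mathrm{poly}(d)}$ whether Timer wins an order game $\mathcal H$ with $d$ registers over $[N]$ for some $N$.*

*Proof.* We follow [3, Section 3]. A *nest* of a play is a sequence $I_0\supseteq I_1\supseteq\cdots$ in which $I_j$ is a nonempty union of consecutive gaps after round $j$. A *drop* is an index $j$ with $I_j\ne I_{j-1}$. These notions depend only on the symbolic play.

Consider the game on symbolic positions in which Timer wins if no bad state is visited and no nest has infinitely many drops. Monitor's winning set is recognised by a nondeterministic Büchi automaton with $O(d^2)$ states, which guesses the first and the last gap of each $I_j$. By [13], there is an equivalent deterministic parity automaton with $2^{O(d^2\log(d+1))}$ states and $O(d^2)$ priorities. The product parity game is positionally determined and can be solved within the stated time [14].

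It remains to show that Timer wins the symbolic game exactly when it wins over some $[N]$. Over $[N]$ a nest has fewer than $N$ drops, which gives one direction.

Conversely, fix a positional winning strategy of Timer in the parity game. There is a bound $\Lambda$ on the number of drops in nests of finite plays that conform to it. Otherwise some nest would have two drops at which both the vertex of the parity game and the indices of the first and last gap agree. Repeating the segment between these drops would give a conforming play with infinitely many drops.

Let $N=2\cdot3^\Lambda$. Timer follows the strategy over $[N]$ and splits a gap with $s\ge2$ elements into pieces with $\lfloor s/2\rfloor$ and $\lceil s/2\rceil$ elements. We show by induction on $n$ that each gap $J$ after round $n$ has at least two elements, so that this is always possible.

Put $I_n=J$, and let $I_{j-1}$ be the union of those gaps after round $j-1$ that meet $I_j$. This is a nest with $I_0=[0,1)$. At a drop, $I_j$ contains one piece of the gap split in round $j$, and $I_{j-1}$ is obtained by adding the other piece. So $I_{j-1}$ has at most three times as many elements as $I_j$. Hence $J$ has at least $N/3^\Lambda=2$ elements. ∎

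## 4 Copy games

A *copy game* is played on a finite directed multigraph with an initial vertex. Each vertex belongs to Timer or to Monitor, and its owner chooses the next edge. Dead ends are allowed. There are counters $x_1,\dots,x_e$, and each edge performs one of two operations:

- an *increment* $x_i:=x_i+1$, in which case it is the only edge leaving its source;
- a simultaneous *copy* $x_i:=x_{f(i)}$ for all $i$, where $f$ may be the identity.

Let $S_v(B)$ be the supremum of the numbers $n$ such that, starting from $v$ with all counters at 0, Timer can guarantee that $n$ edges are traversed with no counter exceeding $B$. We omit $v$ when it is the initial vertex. Two facts are immediate, the first one from (F).

> **(C1)** Either Timer can go on forever with bound $B$, or $S_v(B)<|V|(B+1)^e$, where $V$ is the set of vertices.
>
> **(C2)** If the counters start with values in $[0,h]$ instead of 0, then each value along a given path increases by an amount in $[0,h]$.

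**Theorem 7.** *Let $v$ be a vertex of a copy game with $e$ counters, and suppose that $S_v(B)$ is finite for all $B$. Then the limit*
$$\rho(v)=\lim_{B\to\infty}\frac{\log(1+S_v(B))}{\log B}$$
*exists, is at most $e$, and can be approximated effectively to any accuracy.*

**The idea of the proof.** If copies are replaced by resets, the exponent is an integer. We approximate a copy game by such games, writing its values in base $b$ with about $L$ digits. The approximation loses a fixed power of $b$, which becomes negligible as $L$ grows.

**Reset games.** In a *reset game*, each edge increments a counter, resets a counter to 0, or does nothing. There is no restriction on out-degrees. The function $S_v$ is defined as before, and (C1) and (C2) still hold.

The next lemma combines two familiar arguments: recursive decomposition into strongly connected components (compare [15]), and induction on the opponent's choices (compare [10]).

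**Lemma 8.** *For each vertex $u$ of a reset game one can compute $p(u)\in\mathbb N\cup\{\infty\}$ such that $1+S_u(b)=\Theta(b^{p(u)})$. For $p(u)=\infty$ this means that $S_u(b)=\infty$ for all large $b$.*

*Proof.* **Monitor has no choices.** We define $p(F)$ for every labelled graph $F$, by induction on the number of edges. Let $Z$ be a strongly connected component of $F$ that contains an edge. Obtain $Z'$ from $Z$ by deleting the increments of those counters that are never reset in $Z$. Put $p_Z=\infty$ if $Z'=Z$, and $p_Z=1+p(Z')$ otherwise. Let $p(F)$ be the maximum of the numbers $p_Z$, or 0 if $F$ is acyclic.

We prove three claims about paths in $F$, with counters started at 0.

1. If $p(F)$ is finite, every path with counters at most $b$ has length $O(b^{p(F)})$.
2. If $p(F)$ is finite, some path $\gamma$ has counters $O(b)$ and $1+|\gamma|=\Omega(b^{p(F)})$.
3. If $p(F)=\infty$, some infinite path has bounded counters.

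For claim 1, a path crosses each component at most once. Inside $Z$ it uses the deleted edges $O(b)$ times, and between these it is a path of $Z'$. The induction hypothesis applies to these segments by (C2).

For claims 2 and 3, choose $Z$ with $p_Z=p(F)$; the acyclic case is trivial. Let $\pi$ be a closed walk through all edges of $Z$. If $Z'=Z$, take $\pi^\omega$. If $p(Z')=\infty$, use the infinite path in $Z'$.

Otherwise take the path that claim 2 gives for $Z'$. Extend it by $O(1)$ edges of $Z$ to a closed walk $\gamma'$ with the same base as $\pi$, and consider $(\pi\gamma')^b$. A counter that is never reset in $Z$ gains $O(1)$ in each iteration. Every other counter is reset in each copy of $\pi$, and so stays $O(b)$. This proves the claims.

The lemma follows by taking for $F$ the part of the game reachable from $u$. Rescaling $b$ by a constant does not affect its statement.

**Monitor has a choice.** We use induction on the number of edges. Let $v$ be a vertex of Monitor with at least two outgoing edges, and divide these edges into two nonempty sets. Keeping only one set at a time gives two games, whose data we mark by superscripts 1 and 2. Suppose that $p^1(v)\le p^2(v)$. Then there is $c\ge1$ such that $1+S^1_v(b)\le c(1+S^2_v(b))$ for all large $b$.

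We show that $p(u)=p^1(u)$ for every $u$. Clearly $S_u\le S^1_u$.

For the converse, Timer maintains a play of game 1 from $u$ and a play of game 2 from $v$, and plays optimally for the bound $b$ in both. The first play is active initially. Whenever Monitor leaves $v$, the play to which the chosen edge belongs becomes active, and the other one waits at $v$. Each real counter is at most the sum of its two simulated values.

Thus the real play continues with bound $2b$ until an active play has used up its guaranteed length. If this happens after $n$ real edges, then either $n\ge S^1_u(b)$, or $v$ was first reached after $t<S^1_u(b)$ edges and $n\ge t+S^2_v(b)$. In the second case (C2) gives $S^1_u(b)\le t+S^1_v(b)$. In both cases $1+S^1_u(b)\le c(1+n)$. Hence
$$1+S^1_u(b)\le c\,(1+S_u(2b)),$$
also when the values are infinite. ∎

**Piles.** Fix a copy game and a starting vertex as in Theorem 7, and put $m=2^e$. Imagine that an increment of $x_i$ creates a *token* with *support* $\{i\}$, and that a copy changes each support $A$ into $f^{-1}(A)$. Then $x_i$ is always the number of tokens whose support contains $i$.

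The tokens with a given nonempty support form a *pile*. Between edges we have
$$\text{largest pile}\ \le\ \text{largest counter}\ \le\ m\cdot\text{largest pile}. \tag{1}$$

We list the piles from oldest to youngest, and call the position of a pile in this list its *rank*. An edge acts by a bounded sequence of elementary operations:

- *creating* a one-token pile at the end of the list;
- *discarding* a pile whose support has become empty;
- *pouring* a pile into an older one that now has the same nonempty support.

This sequence depends only on the edge and on the list of supports. At most $m$ piles exist at any time. Ranks never increase, and a pile is always poured into a pile of strictly smaller rank. Every intermediate pile is contained in a pile that exists just before or just after the edge.

**The reset game $\mathcal R_L$.** Let $L\ge1$. A vertex of $\mathcal R_L$ stores a vertex of the copy game, the list of supports, and the progress of the simulation of the current edge. For each pile $P$ it also stores a *level* $\ell(P)\in\{0,\dots,L\}$ and one of $m$ names. The name gives $P$ its own counters $c_0,\dots,c_L$.

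The players choose edges as in the copy game. The elementary operations are simulated as follows.

- To create a pile, take a free name, set the level to 0 and increment $c_0$.
- To discard a pile, reset all its counters and free its name.
- To pour $P$ into $P'$, increment the counter $c_{\ell(P)}$ of $P'$, replace $\ell(P')$ by $\max(\ell(P'),\ell(P))$, and discard $P$. Then, for $j=0,\dots,L-1$ in turn, Timer may *carry* in $P'$. A carry resets $c_j$, increments $c_{j+1}$, and replaces $\ell(P')$ by $\max(\ell(P'),j+1)$.

An edge of the copy game takes between 1 and $\kappa$ edges of $\mathcal R_L$, for some constant $\kappa$ that depends on $L$. Write $S$ and $S^{(L)}$ for the survival times of the two games from their starting vertices.

**Lemma 9.** *For all $b\ge2$,*
$$S(b^L)\le S^{(L)}(b)\qquad\text{and}\qquad \big\lfloor S^{(L)}(b)/\kappa\big\rfloor\le S\big(m(2b)^m b^L\big).$$

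*Proof.* For the first inequality, Timer follows an optimal strategy of the copy game for the bound $b^L$, and carries exactly when $c_j=b$. Creation, pouring and carrying preserve the invariant
$$b^{\ell(P)}\le\sum_j c_jb^j\le|P| .$$
Indeed, pouring $P$ into $P'$ adds $b^{\ell(P)}\le|P|$ to the sum of $P'$, and a carry leaves the sum unchanged. The carries keep $c_j\le b$ for $j<L$. By (1) we have $|P|\le b^L$, and so $c_L\le1$.

For the second inequality, consider any play of $\mathcal R_L$ with counters at most $b$, and put $w(r,j)=(2b)^{m-r}b^j$. We claim that each pile $P$ of rank $r$ can be partitioned into sets $P_0,\dots,P_L$ with $|P_j|\le c_j\,w(r,j)$. Since $c_j=0$ for $j>\ell(P)$, the claim implies
$$|P|\le b\sum_{j\le\ell(P)}w(r,j)\le 2b\,w(r,\ell(P))=w(r-1,\ell(P)). \tag{2}$$

The claim holds at creation, and it is preserved when the rank decreases. When $P$ is poured into $P'$, we put all of $P$ into $P'_{\ell(P)}$. This is allowed by (2), because $P'$ has rank at most $r-1$. At a carry we move $P_j$ into $P_{j+1}$, which is allowed because $|P_j|\le b\,w(r,j)=w(r,j+1)$.

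By (2), no pile exceeds $w(0,L)=(2b)^mb^L$. By (1), a strategy that lasts $\kappa n$ edges of $\mathcal R_L$ with bound $b$ therefore yields a strategy that lasts $n$ edges of the copy game with bound $m(2b)^mb^L$. ∎

*Proof of Theorem 7.* Let $\rho^-$ and $\rho^+$ be the lower and upper limits of the ratio in the theorem. By (C1), $\rho^+\le e$. Let $p_L$ be the exponent that Lemma 8 computes for $\mathcal R_L$. It is finite by the second inequality of Lemma 9.

Apply the first inequality with $b=\lceil B^{1/L}\rceil$, and the second with the largest $b$ such that $m(2b)^mb^L\le B$. Letting $B$ grow, we obtain
$$\frac{p_L}{L+m}\le\rho^-\le\rho^+\le\frac{p_L}{L}.$$
The outer terms are computable and differ by at most $em/L$. Since $L$ is arbitrary, the theorem follows. ∎

## 5 Precision is bounded, logarithmic or polynomial

In this section we prove Theorem 2.

**The idea of the reduction.** Timer can cut many small pieces off one gap cheaply, since $n$ pieces cost only $O(\log n)$ further digits. The expensive thing is to cut a piece off a piece, and so on for many generations. We build a copy game that counts these generations. The main point is that no cleverer placement of timestamps can use fewer digits than the optimal count.

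**The copy game $\log\mathcal H$.** Let $\mathcal H$ be an order game with $d$ registers whose initial state is not bad. The game $\log\mathcal H$ is played on the symbolic positions of $\mathcal H$ and on intermediate vertices. It has $d+2$ counters. The $i$th counter holds the *value* of the $i$th gap from the left, and unused counters are left unchanged. A round of $\mathcal H$ takes four edges.

1. Timer picks a symbolic move. If it splits a gap, Timer names one of the two pieces the *heir*, and both pieces receive the value of the gap. The other gaps keep their values.
2. The value of the piece that is not the heir is incremented. If there was no split, nothing happens.
3. Monitor picks a letter. If the resulting state is bad, this edge leads to a dead end.
4. Each gap after the register update is a union of current gaps. Timer picks one of these, and the new gap receives its value.

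The first and fourth edges are copies. Put $\lambda(n)=\lceil2\log(n+1)\rceil$, so that $\sum_{n\ge1}2^{-\lambda(n)}<1$.

**Lemma 10.**

*(a) If Timer can survive $n$ rounds of $\mathcal H$ over $[2^b]$, then $S(b)\ge4n$ in $\log\mathcal H$.*

*(b) Every strategy of Timer in $\log\mathcal H$ yields a strategy in $\mathcal H$ over $\mathbb Q\cap[0,1)$ with the same symbolic plays. If no counter exceeds $B$ in the first $n$ rounds, then the numbers $y$ played in these rounds are multiples of $2^{-B\lambda(n)}$.*

Part (a) uses the simplest dyadic number of an interval, as in Conway's construction of numbers [8]. Part (b) resembles prefix labelling schemes for growing trees [6].

*Proof.* (a) Identify $[2^b]$ with the multiples of $2^{-b}$ in $[0,1)$. The *depth* of a dyadic number is the least $j\ge0$ such that the number is a multiple of $2^{-j}$. Only 0 has depth 0, and between two numbers of equal positive depth lies a number of smaller depth. So each gap has a unique element of least depth, which we call its *root*. The root has depth at most $b$, because a gap contains its left end.

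In $\log\mathcal H$, Timer follows the given strategy. At a split, it names as heir the piece that contains the root. At a merge, it picks the part that contains the root of the union.

We claim that the value of a gap never exceeds the depth of its root. This holds initially. An heir or a merged gap takes its value and its root from the same gap. The other piece of a split does not contain the old root, so its own root is strictly deeper, which pays for the increment. Thus no counter exceeds $b$.

(b) When a gap of value $z$ is split in round $n$, Timer chooses $y$ so that the piece that is not the heir has length exactly $2^{-(z+1)\lambda(n)}$. We must check that there is room for it.

Give each gap a *date*. The initial gap has date 0, and a non-heir created in round $n$ has date $n$. Otherwise dates are passed on together with values. We claim that after round $n$, a gap of value $z$ and date $i$ has length at least
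$$2^{-z\lambda(i)}\Big(1-\sum_{i<j\le n}2^{-\lambda(j)}\Big)>0 .$$

This holds for the initial gap and for a newly created piece. Merging only lengthens gaps. A split in round $n$ takes away
$$2^{-(z+1)\lambda(n)}\le2^{-z\lambda(i)}\,2^{-\lambda(n)},$$
so the split is possible and the heir satisfies the claim.

Finally, each $y$ is either an existing point or lies at distance $2^{-(z+1)\lambda(j)}$ from an end of a gap, where $z+1\le B$ and $j\le n$. By induction on the round, it is a multiple of $2^{-B\lambda(n)}$. ∎

**Proof of Theorem 2.** Let $\mathcal H$ be the order game given by Lemma 5(a). The game $\log\mathcal H$ has $k+3$ counters and exponential size. Put $E(n)=\min\{B:S(B)\ge4n\}$. Lemma 10 gives
$$E(n)\le\mathrm{prec}_{\mathcal G}(n)\le E(n)\,\lambda(n). \tag{3}$$

*The three cases.* Suppose that $S(B)=\infty$ for some $B$. Then the precision is $O(\log n)$ by (3). By Lemma 1 it is either bounded or $\Theta(\log n)$.

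Otherwise Theorem 7 gives $1+S(B)=B^{\rho+o(1)}$ with $\rho\le k+3$. Timer wins $\mathcal G$, so it can avoid the dead ends of $\log\mathcal H$ forever. A round has at most one increment, so $S(B)\ge4B$, and hence $\rho\ge1$. Therefore $E(n)=n^{\alpha+o(1)}$ for $\alpha=1/\rho$. By (3) we are in case 3, and Theorem 7 allows us to approximate $\alpha$.

*Deciding the case.* By (F), case 1 holds exactly when Timer wins $\mathcal H$ over some $[N]$. Lemma 6 decides this in exponential time.

To decide whether $S(B)=\infty$ for some $B$, we turn $\log\mathcal H$ into an order game. Its states are the vertices, its registers are the counters, and the dead ends are bad. In each round, the letter of the owner of the current vertex selects an edge. Copies are performed as before. At an increment of $x_i$, Timer must supply some $y>x_i$, which becomes the new value of $x_i$.

Playing $y=x_i+1$ reproduces the counters, and any other choice can only make them larger. So Timer wins this game over $[B+1]$ exactly when $S(B)=\infty$. Lemma 6 applies again and takes exponential time.

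*A single strategy.* In case 1, Timer wins $\mathcal H$ over some $[2^b]$, and we apply Lemma 5(a). In case 2, we apply Lemmas 10(b) and 5(a) to a strategy that keeps the counters bounded forever. In case 3, by the same lemmas, it suffices to play $\log\mathcal H$ forever so that the counters are at most $n^{\alpha+o(1)}$ during the first $n$ edges.

Put $\rho(v)=\infty$ if $S_v(B)=\infty$ for some $B$, and call $v$ *good* if $\rho(v)\ge\rho$. The initial vertex is good. Let $g(B)$ be the minimum of $S_v(B)$ over the good vertices, so that $g(B)=B^{\rho+o(1)}$. Choose $B_0$ such that, for all $B\ge B_0$, we have $g(B)\ge2$, and $S_v(B)<g(B)/2$ whenever $v$ is not good.

Timer plays in epochs, one for each of $B=B_0,2B_0,4B_0,\dots$. An epoch starts at a good vertex. Timer pretends that the counters are 0 and follows an optimal strategy for the bound $B$ during $\lfloor g(B)/2\rfloor$ edges. By (C2), the vertex $v$ that is reached satisfies $S_v(B)\ge g(B)/2$, so it is good again.

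By (C2) once more, the real counters stay below $2B$ up to the end of epoch $B$. If the $n$th edge lies in epoch $B>B_0$, then $n\ge\lfloor g(B/2)/2\rfloor=B^{\rho+o(1)}$. Hence $B\le n^{\alpha+o(1)}$, as required. ∎

## 6 Every rational exponent occurs

In this section we prove Theorem 3. We first construct a copy game with the required exponent, and then implement it by bisection.

**Lemma 11.** *For every rational $\alpha\in(0,1]$ there is a copy game without dead ends such that $S(B)=\Theta(B^{1/\alpha})$.*

For $\alpha=1$, a single incrementing loop will do. From now on let $\alpha<1$.

**The idea of the construction.** Timer operates several odometers, and Monitor chooses which one advances. When an odometer overflows, the current digits of the next one are added to counters that never decrease. Timer may choose the base of each odometer. A large base makes its own overflows rare, but makes the overflows of its predecessor expensive. We choose the numbers of digits so that this trade-off has the required optimum.

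**The parameters.** We use the Engel expansion of $u_1=\alpha/(1-\alpha)$. As long as $u_i>0$, put
$$h_i=\lceil1/u_i\rceil,\qquad u_{i+1}=h_iu_i-1 .$$
Then $0\le u_{i+1}<u_i$. If $w$ is the denominator of $u_1$, then all $u_i$ are multiples of $1/w$. So the process ends with $u_{q+1}=0$ for some $q$.

For an integer $t\ge2$, put $\beta=t^w$, $b_i=\beta^{u_i}$ and $B=b_1$. These numbers are integers, and
$$B=b_1>b_2>\dots>b_{q+1}=1,\qquad b_i^{h_i}=\beta\,b_{i+1},\qquad\beta B=B^{1/\alpha}. \tag{4}$$
The game will depend only on $h_1,\dots,h_q$. The parameter $t$ is used in the strategies.

**The copy game.** There are $q$ *modules* and one further counter $z$. Module $i$ has *cells* numbered $1,\dots,h_i$. A cell consists of two counters $x\ge s$, and its *load* is $x-s$. To *roll back* a cell is to perform $x:=s$, and to *commit* it is to perform $s:=x$. Both operations set the load to 0, and $s$ never decreases.

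In a *turn*, Monitor picks a module $i$, and Timer picks $j\in\{1,\dots,h_i+1\}$. Cells $1,\dots,j-1$ of module $i$ are rolled back. Then:

- if $j\le h_i$, the counter $x$ of cell $j$ is incremented;
- if $j=h_i+1$, module $i$ *overflows*. For $i<q$ this commits all cells of module $i+1$, and for $i=q$ it increments $z$.

A turn takes three edges: Monitor's choice, a copy chosen by Timer, and an increment or an identity.

**Correctness.** *Proof of Lemma 11.* For the lower bound, Timer counts in base $b_i$ in module $i$. It picks the first cell whose load is less than $b_i-1$, and overflows if there is none. All loads of module $i$ then stay below $b_i$.

A commit only sets a count back to zero. So in $n$ turns, module $i$ overflows at most $n/b_i^{h_i}$ times. An overflow adds at most $b_{i+1}$ to each counter $s$ of module $i+1$, or to $z$ if $i=q$. By (4), $z$ and all counters $s$ are at most $n/\beta$. For $n=\beta B$, every counter is therefore at most $2B$. Thus
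$$S(2B)\ge\beta B. \tag{5}$$

For the upper bound, call module $i$ *full* if one of its cells has load at least $b_i$. Monitor always picks the largest $i$ such that module $i$ is not full. Consider a sequence of turns in which all counters stay below $B$. Module 1 is never full, so Monitor's choice is well defined.

Let $o_i$ be the number of overflows of module $i$, and put $o_0=0$. If module $i<q$ overflows, then module $i+1$ is full, so the sum of its counters $s$ grows by at least $b_{i+1}$. An overflow of module $q$ increments $z$. Hence $o_i=O(B/b_{i+1})$ for all $i$.

Fix $i$, and cut the sequence after each overflow of module $i$ or $i-1$. Within one part, the loads of module $i$ change only in turns on module $i$, apart from a possible commit at the very end. Each turn on module $i$ other than an overflow increases its vector of loads lexicographically, with the last cell most significant. Each turn on module $i$ starts from a vector in $[b_i]^{h_i}$. So a part contains at most $b_i^{h_i}$ turns on module $i$.

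By (4), the total number of turns on module $i$ is at most
$$(o_i+o_{i-1}+1)\,\beta\,b_{i+1}=O\Big(\frac B{b_{i+1}}+\frac B{b_i}+1\Big)\,\beta\,b_{i+1}=O(\beta B).$$
Summing over $i$ gives
$$S(B-1)=O(\beta B). \tag{6}$$

The bounds (5) and (6) hold for all $B=t^{wu_1}$ with $t\ge2$, and the constants do not depend on $t$. Consecutive such values of $B$ have bounded ratio, $S$ is monotone, and $\beta B=B^{1/\alpha}$. The lemma follows. ∎

**The timed game.** *Proof of Theorem 3.* We turn the game of Lemma 11 into an order game $\mathcal H$. Each counter $x_i$ is represented by an interval, whose ends are stored in two registers.

In the first round Timer must pick some $y>0$, and all intervals are set to $[0,y]$. Each later round simulates one edge, selected by the letter of the owner of the current vertex. A copy acts on the intervals in the same way as on the counters. At an increment of $x_i$, Timer must pick $y$ strictly inside the $i$th interval, and Monitor's letter decides which end is replaced by $y$. Since there are no dead ends, Timer wins over $\mathbb Q\cap[0,1)$.

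If $S(B)\ge n$, then Timer survives $n+1$ rounds over $[2^{B+1}]$. It starts with $y=2^B$ and always plays midpoints, so that the $i$th interval has length $2^{B-x_i}$.

Conversely, suppose that Timer can survive $n+1$ rounds over $[2^{B+1}]$. Let Monitor keep the shorter side at every increment. Timer's strategy then induces a strategy in the copy game. The length of the $i$th interval is at least 1 and less than $2^{B+1-x_i}$. So $x_i\le B$, and $S(B)\ge n$.

Therefore
$$\mathrm{prec}_{\mathcal H}(n+1)=1+\min\{B:S(B)\ge n\}=\Theta(n^\alpha).$$
By Lemma 5(b), there is a deterministic safety game, won by Timer, whose precision has the same growth. ∎

## 7 Conclusion

When Timer wins a deterministic safety game but has no controller, the number of digits it needs is either logarithmic in the number of rounds or, up to a factor $n^{o(1)}$, a power of it. All rational exponents in $(0,1]$ occur.

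Three questions remain open. First, we have shown that the exponent is a computable real number, but not that it is rational. Second, we have treated only safety objectives. With Büchi objectives Timer may be able to postpone its expensive moves for as long as it likes, so precision would have to be defined for winning strategies, and an optimal rate might not exist. Third, Proposition 4 shows that the nondeterministic one-clock conditions of [12] allow further rates. We know the slowest unbounded one, but not the full set.
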